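# Node-Private Triangle and 4-Cycle Counting in the Robust Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wedge shuffling counts triangles and 4-cycles in one round of the shuffle model, but it protects only single edges. Its authors asked for a shuffle algorithm with node DP (Differential Privacy) and for a lower bound on the error. We give both for *robust* algorithms, which stay private when only a $\gamma$ fraction of the users participate. Privacy must hold for every graph, with probability $1-\delta$ over the public coins.

Let $\varepsilon$ and $\gamma$ be constants, and let $\delta$ be inverse polynomial. On undirected or directed $n$-node graphs with a public degree bound $d$, our algorithms have mean squared error $\tilde O(n^{3/2}d^{7/2})$ for triangles and $\tilde O(n^{3/2}d^{11/2})$ for 4-cycles.

Our main result is that the exponent $3/2$ is optimal for 4-cycles on directed graphs. There, each user knows only her outgoing edges, and a 4-cycle consists of two users who list the same two nodes. If $\gamma\le1/8$, $d\ge\log n$, and $\delta$ is a small enough inverse polynomial, every robust one-round algorithm has mean squared error $\Omega(n^{3/2}/\log^3 n)$, however many messages it sends. For triangles we prove $\Omega(n^{5/4}/\log^{3/2}n)$ in the same setting. The lower bounds do not cover algorithms that are accurate only on undirected graphs.

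## 1 Introduction

Triangle and 4-cycle counts summarize how strongly a network clusters. Both are built from *wedges*, which are pairs of nodes that appear together in some user's neighbor list. These lists are sensitive, and in a decentralized network no single party holds them all.

Imola, Murakami, and Chaudhuri [10] estimate both counts in the shuffle model, where users send anonymous messages to a data collector. Their algorithms need one round and provide edge DP, which hides one relationship. Node DP hides all the relationships of one person. Section 3.2 of [10] leaves two problems open: a shuffle algorithm with node DP at a small privacy budget, and a lower bound on its error.

The difficulty is that one node can become a *hub* and appear in every list. A trusted curator could recognize the hub and discard it. A user cannot, because she sees only one additional neighbor. Nor can the hub be relied on to cancel its own effect, as it may drop out. Noise large enough to cover a hub is of order $n$, which is as large as the counts in a bounded-degree graph.

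We address this with *erasable counters*. We hash the nodes into about $\sqrt{nd}$ groups and keep one small modular counter for the pairs inside each group. A hub may change the counter of its own group arbitrarily, and that counter is noisy enough to hide any change. For constant $d$, the resulting error is $\tilde O(n^{3/4})$.

This design ignores almost all pairs, so one might expect a better sketch to reach error $\sqrt n$. We show that none does on directed graphs. Robust node DP forces the information about a pair $(v,w)$ into one small space attached to $v$ and another attached to $w$, and two such spaces rarely overlap.

**Our Contributions.** Below, $\varepsilon$ and $\gamma$ are constants and $\delta$ is inverse polynomial.

- We give one-round algorithms with robust node DP (Definition 1). For degrees at most $d$, their MSE (Mean Squared Error) is $\tilde O(n^{3/2}d^{7/2})$ for triangles and $\tilde O(n^{3/2}d^{11/2})$ for 4-cycles. Up to logarithms, these bounds are no larger than those of [10] under edge DP.
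- On directed graphs, with $\gamma\le1/8$, $d\ge\log n$, and small enough $\delta$, we prove lower bounds of $\tilde\Omega(n^{3/2})$ for 4-cycles and $\tilde\Omega(n^{5/4})$ for triangles. They allow biased estimators, user-specific randomizers, and unlimited communication. For polylogarithmic $d$, the 4-cycle bound is tight up to logarithms.

All proofs are in Appendices A and B.

## 2 Related Work

**Edge-Private Subgraph Counting.** Wedge shuffling was introduced in [10], and Fang and Yi [9] give improved shuffle protocols. Eden et al. [8] prove lower bounds for triangles in the local model. These works protect edges.

**Node-Private Subgraph Counting.** In the central model, Lipschitz extensions give an error that depends only on $d$ and $\varepsilon$ [12]. Raskhodnikova et al. [15] introduce local node DP and show that even edge counting in sparse graphs then has error $\Omega(n)$. In [16], they count $k$-node subgraphs with error $O(n^{k-1/2})$ and prove a matching lower bound over all graphs. Our grouping is related to the disjoint pairs of [10] and the random blocks of [16]. Our gradual silencing of high-degree users is related to the degree blurring of [15].

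**Shuffle Model.** Bitansky et al. [5] show that, without robustness, shuffling can realize any central mechanism. A lower bound like ours therefore needs robustness. That notion is due to Balcer et al. [3], whose distinct-elements protocol also erases counters by adding uniform elements. The lower bounds in [3, 6] go through pan-privacy, and the two-party bound of [13] gives error about $\sqrt n$ for inner products. To our knowledge, robust node DP has not been studied for subgraph counts.

We also use random signs as in [2] and anonymous summation from [11]. Measuring information by a matrix norm is in the spirit of [1]. Revealing a random prefix of the data is the pinning idea of [14].

## 3 Preliminaries

### 3.1 Notation

A graph is a matrix $\mathbf A=(a_{uv})\in\{0,1\}^{n\times n}$ with zero diagonal. User $u$ holds row $u$, her *list*, whose size is $d_u$. Undirected graphs are the symmetric matrices. A graph is *$d$-bounded* if all row and column sums are at most $d\le n$. Let $c_{vw}=\sum_u a_{uv}a_{uw}$, and define
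$$f^\triangle(\mathbf A)=\frac16\sum_{v<w}(a_{vw}+a_{wv})\,c_{vw},\qquad f^\square(\mathbf A)=\frac12\sum_{v<w}\binom{c_{vw}}2 .$$
On undirected graphs, these are the numbers of triangles and 4-cycles. On all matrices, they are the expectations of the two unbiased estimators in [10].

### 3.2 Differential Privacy

Two laws $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and vice versa. Two graphs are *neighbors* if they differ only in the row and column of one node.

### 3.3 Shuffle Model

A one-round algorithm draws public coins $\rho$ independently of the graph. Each user applies her own randomizer to $\rho$ and her list, using independent private coins. She sends a finite multiset of messages from a countable set. The collector sees $\rho$ and the multiset union of all messages. We write this union as a sum, and let $S_H(\mathbf A)$ be the part sent by a set $H$ of users.

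**Definition 1 (Robust node DP).** Coins $\rho$ are *safe* for $\mathbf A$ if, given $\rho$, the laws of $S_H(\mathbf A)$ and $S_H(\mathbf A')$ are $(\varepsilon,\delta)$-indistinguishable for every neighbor $\mathbf A'$ and every $H$ with $|H|\ge\gamma n$. An algorithm provides *$(\varepsilon,\delta,\gamma)$-robust node DP* if, for every $\mathbf A$, the coins are safe with probability at least $1-\delta$.

This implies that $(\rho,S_H)$ provides $(\varepsilon,2\delta)$-node DP in the usual sense. The definitions in [3, 15] require privacy for every $\rho$. Our lower bounds also hold under that stronger requirement, whereas our algorithms use the relaxation.

**Theorem 2 (Anonymous summation [11]; see [4, Lemma 2.1]).** Let each of at most $n$ users split an element of $\mathbb Z_M$ into $O(\sigma+\log(Mn))$ random additive shares. For any two input vectors with the same sum, the shuffled shares are within total variation distance $2^{-\sigma}$.

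### 3.4 Utility Metrics

The MSE of an estimator $\hat f$ is the maximum of $\mathbb E(\hat f-f(\mathbf A))^2$ over $d$-bounded graphs, with all users participating. The bound $d$ is public and is not assumed for privacy. The symbols $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide powers of $\log n$.

## 4 Node DP in the Shuffle Model

### 4.1 Our Technical Motivation

Wedge shuffling asks every user whether she lists both nodes of a given pair. Rewiring a node $x$ can change almost all answers about the pair containing $x$, and almost all of $x$'s own answers. Silencing users with more than $d$ neighbors solves the second problem but creates a third, since $x$ can push every user over the threshold at once.

We therefore need a counter that hides an arbitrary change at a small cost, and a slight change in everyone's participation at a much smaller cost.

### 4.2 Our Approach: Erasable Counters

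An erasable counter is a sum in $\mathbb Z_M^3$, with $M\ge3$, of independent contributions of two kinds.

- **Records.** Record $r$ is emitted with probability $\theta_r$. With probability $1/M$, an emitted record is *scrambled*: its value is replaced by a uniform element.
- **Noise.** Each user adds a uniform element with probability $1-\tau^{1/n}$.

**Lemma 3.** Let $\varepsilon_0\le1$ and $\tau=(\varepsilon_0/(2M^3))^{1/\gamma}$, and let at least $\gamma n$ users participate.

(a) The laws of the counter for any two collections of records are $(\varepsilon_0,0)$-indistinguishable.

(b) If the collections differ only in their emission probabilities, each by a factor in $[e^{-\eta},e^\eta]$, the laws are $(\varepsilon_0M\eta,0)$-indistinguishable.

Part (b) does not depend on the number of records, because a heavily loaded counter is already scrambled.

## 5 Triangle and 4-Cycle Counting Based on Erasable Counters

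### 5.1 Overview

A triangle is a collision between a wedge and an edge on the same pair, and a 4-cycle is a collision between two wedges. We count the collisions on pairs that fall inside one group. Two coordinates of the group's counter hold signed sums, whose product estimates the number of collisions. The remaining coordinate holds the number of records, which lets the collector correct for scrambling.

### 5.2 Counting

**Algorithm.** Let $\ell=\lceil30\log(n/\delta)\rceil$. Let $M$ be the least odd integer above $C_1\ell^2$, for a large absolute constant $C_1$. Set
$$N=\lceil\sqrt{nd}\,\rceil,\qquad \varepsilon_0=\frac{\varepsilon}{30M\sqrt\ell},\qquad \theta(k)=\frac1d\,e^{-\max(k-d,0)/\sqrt N},$$
and take $\tau$ from Lemma 3. The public coins are a uniform map $g:[n]\to[N]$ and an independent uniform sign $s_p$ for each pair $p$. Each group $g^{-1}(i)$ has one counter.

> **Algorithm 1: GShuffle (Group Shuffling).**
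>
> 1. [user $u$] Let $\mathcal P_u$ be the set of pairs $\{v,w\}$ in her list with $g(v)=g(w)$. If $\theta(d_u)|\mathcal P_u|\le M$, emit each of them as a record, independently with probability $\theta(d_u)$. Otherwise emit none of them.
> 2. [user $u$] *For triangles:* give these records type 1, and emit a type-2 record $\{u,w\}$ for every listed $w$ with $g(w)=g(u)$. *For 4-cycles:* give each record an independent uniform type in $\{1,2\}$.
> 3. [user $u$] Record $p$ has value $(1,s_p,0)$ if its type is 1, and $(1,0,s_p)$ otherwise. Add it to the counter of its group. Apply the scrambling and noise of Section 4.2.
> 4. [user $u$] Send the $3N$ coordinates as labeled shares, using Theorem 2 with $\sigma=\ell$.
> 5. [collector] Read counter $i$ as $(c_i,y_i,y_i')$ with $0\le c_i<M$ and $|y_i|,|y_i'|<M/2$. With $\lambda=Nd/6$ for triangles and $\lambda=Nd^2$ for 4-cycles, output
> $$\hat f=\frac{\lambda}{\tau}\sum_{i=1}^N y_iy_i'\,(1-1/M)^{-c_i}.$$

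**Theoretical Properties.** Let $\varepsilon,\gamma\in(0,1]$ and $\delta\in(0,1)$.

**Theorem 4.** GShuffle provides $(\varepsilon,\delta,\gamma)$-robust node DP. Each user sends $O(\ell\sqrt{nd})$ messages.

**Theorem 5.** The MSE of GShuffle is at most $n^{3/2}d^{7/2}(\ell/\varepsilon)^{O(1/\gamma)}$ for $f^\triangle$, and at most $n^{3/2}d^{11/2}(\ell/\varepsilon)^{O(1/\gamma)}$ for $f^\square$.

## 6 Lower Bounds

### 6.1 Overview

**Theorem 6.** There is an absolute constant $C_0$ with the following property. Fix $\varepsilon>0$, and let $\gamma\le1/8$, $\delta\le n^{-C_0}$, and $d\ge\log n$. Over $d$-bounded directed graphs, every one-round algorithm with $(\varepsilon,\delta,\gamma)$-robust node DP has MSE
$$\Omega\!\left(n^{3/2}/\log^3n\right)\ \text{ for } f^\square,\qquad \Omega\!\left(n^{5/4}/\log^{3/2}n\right)\ \text{ for } f^\triangle .$$

To detect collisions, the collector must match what two sets of users report about their pairs. We describe each report by an operator, and show that the MSE is at least of the order of $1/\operatorname{tr}(JJ')$, where $J,J'$ are the two operators. The main work is to bound the Hilbert–Schmidt norm of $J$. From now on, $\lesssim$ and $C$ hide constants that depend only on $\varepsilon$.

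### 6.2 Information about Pairs

Let $m=\lfloor n/14\rfloor$. Take disjoint node sets $U,V,W$ of sizes $10m,2m,2m$, and note that $2m\ge\gamma n$ for large $n$. A *default input* is a uniform tuple $x=(v,w,\alpha,\beta)\in V\times W\times\{0,1\}^2$. Its holder lists $v$ if $\alpha=1$ and lists $w$ if $\beta=1$.

A *panel* is a set of $4m$ users of $U$ with independent default inputs. With all other rows empty, these inputs define a *default graph*. Call $\rho$ *typical* for the panel if it is safe for the random default graph with probability at least $1-\sqrt\delta$. By Markov's inequality, $\rho$ is typical with probability at least $1-\sqrt\delta$. Fix a panel and a typical $\rho$.

Order the panel uniformly at random. Let $x_h=(v_h,w_h,\alpha_h,\beta_h)$ be the input at position $h$, and let $S_h$ be the messages of the first $h$ positions. Let $\mathcal H=L^2(V\times W)$ under the uniform probability measure. For a random $X\in\mathcal H$, define the operator $\Sigma(X)$ by $\langle\psi,\Sigma(X)\psi\rangle=\mathbb E\langle\psi,X\rangle^2$. Define $Z\in\mathcal H$ by
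$$\langle\psi,Z\rangle=\frac1m\sum_{j=m+1}^{2m}(-1)^{\alpha_j+\beta_j}\psi(v_j,w_j),\qquad\text{so that}\qquad\Sigma(Z)=\frac Im .$$
Draw $i\in\{0,\dots,m-1\}$ and $k\in\{2m,\dots,3m-1\}$ uniformly and independently. Let $\omega$ consist of the order, $i$, $k$, and $x_1,\dots,x_i$. Put
$$Y=\mathbb E[Z\mid\omega,S_k],\qquad J=\Sigma(Y).$$

**Proposition 7.** $\|J\|_{\rm HS}^2\lesssim n^{-3/2}\log^3n$.

### 6.3 Erasure by Hubs

We prove Proposition 7 by growing a hub and measuring what it erases. Fix $B\subseteq V\times W$, which may depend on $\rho$. Let $B_v=\{w:(v,w)\in B\}$ and $q_v=|B_v|/|W|$. We consider only $v$ with $q_v>0$, and the operators below are zero for other $v$.

Position $h>2m$ is *eligible* for $v$ if $\alpha_h=0$ and $w_h\in B_v$. Each eligible position is *modified* independently with probability $1/2$, which means that $v$ is added to its list. Thus a position is modified with probability $q_v/4$.

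For $0\le t\le m$, let $S^v_t$ be $S_k$ plus the messages of positions $k+1,\dots,k+t$ after modification. Define
$$Y^v_t=\mathbb E[Z\mid\omega,S^v_t],\qquad L_{v,t}=\Sigma(Y-Y^v_t).$$
The operator $L_{v,t}$ describes the information lost. A hub must erase its own pairs:

**Lemma 8.** For $0\le t\le m$, $\ \mathbb E_{w\in B_v}\,\mathbb E[Y^v_t(v,w)^2]\lesssim1/(1+tq_v)$.

It cannot erase much else, or it would be noticed:

**Lemma 9.** There is $K_v\succeq0$ with $\operatorname{tr}K_v\lesssim1/m$ such that $L_{v,t}\preceq Ctm^{-2}I+K_v$ for $1\le t\le m$.

Finally, small hubs at different nodes erase mostly different directions:

**Lemma 10.** Let $T\ge1$, and let $1\le t(v)\le m$ satisfy $t(v)q_v\le T$. Then $\mathbb E_v[q_vL_{v,t(v)}]\preceq CT^2m^{-2}I$.

All three lemmas also hold with $V$ and $W$ exchanged.

### 6.4 Summary

Table 1 collects the bounds. Fix constants $\varepsilon\le1$ and $\gamma\le1/8$. Let $\delta=n^{-c}$ for a constant $c\ge C_0$, and let $\log n\le d\le\operatorname{polylog}n$. Then the optimal MSE for $f^\square$ on directed graphs is $\tilde\Theta(n^{3/2})$.

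**Table 1.** MSE of one-round shuffle algorithms, for constant $\varepsilon,\gamma$ and inverse-polynomial $\delta$.

| | Protects | Triangles | 4-cycles | Messages per user |
|---|---|---|---|---|
| Wedge shuffling, unbiased [10] | edges | $O(n^3d^2)$ | $O(n^3d^2+n^2d^6)$ | $O(n)$ |
| GShuffle | nodes | $\tilde O(n^{3/2}d^{7/2})$ | $\tilde O(n^{3/2}d^{11/2})$ | $\tilde O(\sqrt{nd})$ |
| Theorem 6 (directed) | nodes | $\tilde\Omega(n^{5/4})$ | $\tilde\Omega(n^{3/2})$ | any |

**Comparison with the Central Model.** On $d$-bounded graphs, directed or not, $f^\square$ changes by $O(d^3)$ per rewired node. A Lipschitz extension with Laplace noise, as in [12], thus has MSE $O(d^6/\varepsilon^2)$. In the regime above, the gap between the two models is $\tilde\Theta(n^{3/2})$.

## 7 Conclusion

We gave robust node-private shuffle algorithms for triangles and 4-cycles. For 4-cycles on directed graphs of polylogarithmic degree, with $\gamma\le1/8$ and small $\delta$, their error is optimal up to logarithms.

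Our lower bounds use the independence of different users' lists, so the undirected case remains open. So do the triangle exponent between $5/4$ and $3/2$, the optimal dependence on $d$, and whether our error is achievable when every value of the public coins must be safe.

## A Proofs of Statements in Sections 4 and 5

### A.1 Proof of Lemma 3

No participant adds noise with probability $\tau_H\le\tau^\gamma\le1/2$. If the sum of the records has law $P$, the counter has mass function $(1-\tau_H)M^{-3}+\tau_HP$. For two laws at total variation distance $b$, the ratio of these functions is at most $1+2\tau^\gamma M^3b\le e^{\varepsilon_0b}$. This proves (a).

For (b), we show $b\le M\eta$. The law $P$ is multilinear in the $\theta_r$. Its derivative in $\theta_r$ is the difference between the laws with and without record $r$, and both are uniform when another record is scrambled. With $\Theta=\sum_r\theta_r$, their distance is therefore at most
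$$\prod_{r'\ne r}(1-\theta_{r'}/M)\le2e^{-\Theta/M}.$$
Interpolate geometrically between the two probability vectors in unit time, so that $|\dot\theta_r|\le\eta\theta_r$. The law then moves at speed at most $2\eta\Theta e^{-\Theta/M}\le M\eta$. ∎

### A.2 Proof of Theorem 4

We use the following tail bound.

**Lemma 11.** Let $X$ be a finite sum of indicators. Suppose its expectation is at most $b$ conditioned on any fewer than $\ell$ of them being 1. Then $\Pr[X\ge eb]\le e^{-\ell}$.

*Proof.* Expanding $X^j$ gives $\mathbb EX^{j+1}\le b\,\mathbb EX^j$ for $j<\ell$. Apply Markov's inequality to $X^\ell$. ∎

**Safe Coins.** Conditioning on fewer than $\ell$ pairs of $\mathcal P_u$ involves the groups of at most $2\ell$ nodes. So Lemma 11 applies to $|\mathcal P_u|$ with $b=d_u^2/N+2\ell^2$. Since $d\le N$, we have $\theta(k)k^2/N=O(1)$ for all $k$. Hence, with probability at least $1-ne^{-\ell}\ge1-\delta$,
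$$e\,\theta(d_u)\,(2|\mathcal P_u|+1)\le M\quad\text{for every }u. \tag{1}$$

Assume (1), and let $\mathbf A'$ be obtained by rewiring $x$. Adding $x$ to a list that has $a$ nodes in $x$'s group creates $a\le\binom a2+1$ pairs. Thus the test in Step 1 passes for every $u\ne x$ in both graphs.

**Counters.** In each graph, the expected number of records that $x$ emits in Step 1 is at most $M$. By a Chernoff bound, the number exceeds $6M$ with probability at most $2^{-6M}$. Couple the two runs independently and condition on $x$'s records in both, outside these events.

Call a counter *special* if it is counter $g(x)$ or receives one of these records. There are at most $12M+1$ special counters. By Lemma 3(a), together they cost at most $\varepsilon/2$.

Every other counter has the same potential records in both graphs. Their emission probabilities differ by factors of at most $e^{1/\sqrt N}$, because each $d_u$ with $u\ne x$ changes by at most 1. By Lemma 3(b), each such counter costs $\varepsilon_1=\varepsilon/(30\sqrt{N\ell})$. The counters are independent, so advanced composition [7] bounds their joint cost by
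$$\varepsilon_1\sqrt{2N\ell}+N\varepsilon_1(e^{\varepsilon_1}-1)\le\varepsilon/2,$$
with additive term $e^{-\ell}$.

By Theorem 2, the messages can be simulated from the counters within distance $3N2^{-\ell}$. All additive terms together are below $\delta$. The message count also follows from Theorem 2. ∎

### A.3 Proof of Theorem 5

Let $\mathbf A$ be $d$-bounded, so that $\theta(d_u)=1/d$. First omit the test in Step 1. Let $(\bar c_i,\bar y_i,\bar y_i')$ be the integer sum of the records of group $i$ before scrambling, and let $Q=\sum_i\bar y_i\bar y'_i$.

**Loads.** A pair $\{v,w\}$ inside a group receives at most $c_{vw}/d+a_{vw}+a_{wv}\le3$ records in expectation. These weights sum to at most $3d$ over the pairs containing one node, and to at most $2nd$ over all pairs. So Lemma 11 applies to $\bar c_i$ with
$$b=\ell+2nd/N^2+6\ell d/N+6\ell^2=O(\ell^2).$$
Except with probability $2ne^{-\ell}\le2n^{-29}$, condition (1) holds and all $\bar c_i<M/2$. There are at most $n^3$ records, and each summand in Step 5 is at most $M^2$ in absolute value. The exceptional event therefore does not affect the bounds below.

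**Sampling Error.** For a pair $p=\{v,w\}$, let $b_p$ be the product of the numbers of type-1 and type-2 records that $p$ receives if $g(v)=g(w)$. The $b_p$ are independent of each other and of $g$. Their means are $(a_{vw}+a_{wv})c_{vw}/d$ for triangles and $c_{vw}(c_{vw}-1)/(4d^2)$ for 4-cycles.

Averaging $Q$ over the signs gives $Q_0=\sum_p\mathbf 1[g(v)=g(w)]\,b_p$. Hence $\lambda\,\mathbb EQ=f(\mathbf A)$. The variance over the signs is at most $\sum_i\bar c_i^4$, whose expectation is $O(NM^4)$.

The summands of $Q_0$ are pairwise independent. A binomial variable with mean $c_{vw}/d\le1$ has fourth moment $O(c_{vw}/d)$, so $\mathbb Eb_p^2=O(c_{vw}/d)$. Thus $\operatorname{Var}Q_0=O(nd/N)=O(N)$, and $\operatorname{Var}Q=O(NM^4)$.

**Noise.** Condition on $\rho$ and the records, outside the exceptional event. The counters are then independent. Counter $i$ equals $(\bar c_i,\bar y_i,\bar y_i')$ with probability $\tau(1-1/M)^{\bar c_i}$ and is uniform otherwise. A uniform counter contributes mean zero, by the symmetry $y_i\mapsto-y_i$. So $\hat f$ has conditional mean $\lambda Q$ and conditional variance at most $\lambda^2NM^4/\tau^2$.

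The MSE is therefore $O(\lambda^2NM^4/\tau^2)$. Substituting the parameters proves the theorem. ∎

## B Proofs of Statements in Section 6

A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $n^{O(1)}\sqrt\delta$ with an absolute exponent. We choose $C_0$ so that all such quantities below are at most $n^{-10}$.

Two laws are *comparable*, written $P\asymp Q$, if $P(E)\lesssim Q(E)+\mathrm{negl}$ for all $E$, and vice versa. Their likelihood ratio then lies in $[1/C,C]$ outside an event that is negligible under both. Also, $\mathbb E_PF\lesssim\mathbb E_QF+\mathrm{negl}$ whenever $0\le F\le n^{O(1)}$. Applying the same randomized map to both laws preserves comparability.

For the panel, privacy enters through the following fact.

**(P)** *For all but a negligible fraction of default input vectors, the messages of any $2m$ or more panel users have comparable laws before and after we replace one user's input and then add one node to any set of lists.*

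Indeed, input vectors are uniform, and each has $n^{O(1)}$ one-user replacements. By typicality and a union bound, $\rho$ is safe for all of them, except with negligible probability. A replacement takes at most four single-entry changes through such graphs, and adding a node is one further rewiring. The exception remains negligible after conditioning on an event of probability $n^{-O(1)}$.

For $2m\le h\le4m$, write $Y_h(s)=\mathbb E[Z\mid\omega,S_h=s]$, with value 0 if $s$ is impossible. All conditional expectations of $Z$ have norm at most $2m$ and satisfy $\Sigma(\cdot)\preceq I/m$.

Given $\omega$, later positions add messages that are independent of $Z$ and of the earlier messages. Hence $(Y_h(S_h))_h$ and $(Y_t^v)_t$ are reverse martingales, and their increments are orthogonal. In particular $Y_t^v=\mathbb E[Y\mid\omega,S^v_t]$, so
$$L_{v,t}\preceq\Sigma\big(Y-F(\omega,S^v_t)\big)\quad\text{for every function }F. \tag{2}$$

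### B.1 Proof of Lemma 8

**Reduction to One Bit.** By Bayes' rule, $Y^v_t(v,w)$ is the average over $j\in(m,2m]$ of $\mathbb E_{\alpha,\beta}(-1)^{\alpha+\beta}P_{\alpha\beta}/\bar P$. Here $\bar P$ is the law of $(\omega,S^v_t)$, and $P_{\alpha\beta}$ is its law given $x_j=(v,w,\alpha,\beta)$. By convexity, it suffices to treat one $j$.

We have $P_{\alpha\beta}\asymp\bar P$ by (P), and $P_{\alpha\beta}\le16m^2\bar P$ always. So the second moment of the $j$-th term is
$$\lesssim\ \mathbb E_\beta\sum\frac{(P_{1\beta}-P_{0\beta})^2}{2(P_{1\beta}+P_{0\beta})}+\mathrm{negl}.$$
The sum is the second moment of the posterior mean of $(-1)^{\alpha_j}$ given $(\omega,S^v_t)$, when $(v_j,w_j,\beta_j)=(v,w,\beta)$ is known. Revealing more information can only increase it.

Condition on $v_j=v$ and $w_j\in B_v$. Reveal $\Omega$, which consists of $\omega$ and all default inputs except the bit $\alpha_j$. Let $\mathcal E$ consist of $j$ and the eligible positions in $(k,k+t]$. For $h\in\mathcal E$, let $\sigma_h=\pm1$ record whether position $h$ lists $v$. Given $\Omega$, these signs are independent and uniform. With $S=S^v_t$, put
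$$s_h=\mathbb E\big[\,\mathbb E[\sigma_h\mid\Omega,S]^2\,\big|\,\Omega\big].$$
It remains to bound $\mathbb Es_j$.

**All Bits Belong to One Node.** Fix $\Omega$ outside a negligible set. By (P), the laws of $S$ under all sign vectors $\sigma$ are comparable. Hence $\Lambda=\Pr[S\mid\sigma]/\Pr[S]$ exceeds $C$ with negligible probability.

The posterior mean of $\sigma_h$ is $\mathbb E_\sigma[\Lambda\sigma_h]$. By Bessel's inequality,
$$\sum_{h\in\mathcal E}\big(\mathbb E_\sigma[\Lambda\mathbf 1_{\Lambda\le C}\,\sigma_h]\big)^2\le C^2 .$$
The omitted part of each posterior mean is at most $\Pr[\Lambda>C\mid S]$ in absolute value. Therefore $\sum_{h\in\mathcal E}s_h\lesssim1$.

**Symmetry.** Given $\mathcal E$, permuting the triples (user, $w_h$, $\beta_h$) among the positions in $\mathcal E$ preserves the law of $\Omega$ and permutes the $s_h$. This holds because the order is uniform, each $w_h$ is uniform in $B_v$, and $S$ is an unordered sum. Thus
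$$\mathbb Es_j=\mathbb E\Big[\frac1{|\mathcal E|}\sum_{h\in\mathcal E} s_h\Big]\lesssim\mathbb E\frac1{|\mathcal E|}+\mathrm{negl}\lesssim\frac1{1+tq_v},$$
since $|\mathcal E|-1$ is binomial with parameters $t$ and $q_v/2$. ∎

### B.2 Proof of Lemma 9

We compare with a hub that started earlier. Let $S^*_h$ be the messages of the first $h$ positions when the modification rule is applied to all positions after $2m$. Let $Y_h^*=\mathbb E[Z\mid\omega,S^*_h]$, which is also a reverse martingale.

By (P), $(\omega,S_k)\asymp(\omega,S_k^*)$. Adding the next $t$ positions is the same randomized map in both cases, so $(\omega,S_k,S^v_t)\asymp(\omega,S^*_k,S^*_{k+t})$. Apply (2) with the function that defines $Y^*_{k+t}$, and then change the law. For a unit vector $\psi$, this gives
$$\langle\psi,L_{v,t}\psi\rangle\lesssim\mathbb E\langle\psi,Y_k(S_k^*)-Y_k^*\rangle^2+\mathbb E\langle\psi,Y^*_k-Y^*_{k+t}\rangle^2+\mathrm{negl}.$$
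The squared increments of $\langle\psi,Y^*_h\rangle$ have total expectation at most $1/m$, and each falls in $(k,k+t]$ with probability at most $t/m$. So the second term is at most $t/m^2$. Set $K_v=C\,\Sigma(Y_k(S^*_k)-Y^*_k)$.

**Bounding the Trace.** Fix $k$. Let $P$ and $Q$ be the laws of $(\text{order},S,x_1,\dots,x_{2m})$ with $S=S_k$ and $S=S_k^*$, respectively. By (P), $P\asymp Q$.

Let $\mathcal F_i$ be generated by the order, $S$, and $x_1,\dots,x_i$. Let $\pi_{ij}$ and $\pi'_{ij}$ be the laws of $x_j$ given $\mathcal F_i$ under $P$ and $Q$. Let $\mu=1/(16m^2)$ be the probability of one default input. By convexity,
$$\|Y_k(S)-Y^*_k\|^2\le\frac1m\sum_{j=m+1}^{2m}\sum_x\frac{(\pi_{ij}(x)-\pi'_{ij}(x))^2}{\mu}.$$
Positions $i+1,\dots,2m$ are exchangeable, so in expectation we may replace $j$ by $i+1$. Write $\pi_i,\pi'_i$ for this case. Since $i$ is uniform, it suffices to prove
$$\sum_{i<m}\mathbb E_Q\sum_x(\pi_i(x)-\pi'_i(x))^2/\mu\lesssim1. \tag{3}$$

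Let $\bar P=(P+Q)/2$, and let $\bar\pi_i$ be the corresponding conditional law. The density $\phi_i$ of $P$ with respect to $\bar P$ on $\mathcal F_i$ is a $\bar P$-martingale with values in $[0,2]$. Bayes' rule gives
$$\pi_i-\pi'_i=\bar\pi_i\cdot\frac{2(\phi_{i+1}-\phi_i)}{\phi_i(2-\phi_i)} .$$
Outside a negligible event, $\phi_i(2-\phi_i)\gtrsim1$, because $P\asymp Q$. Likewise $\bar\pi_i(x_{i+1})\lesssim\mu$, because by (P) generating $S$ from a fresh copy of $x_{i+1}$ gives a comparable joint law.

The exceptional events include those where a conditional law is undefined. They contribute negligibly, since the quantities being bounded are at most $n^{O(1)}$. As $Q\le2\bar P$, the left side of (3) is
$$\lesssim\sum_i\mathbb E_{\bar P}(\phi_{i+1}-\phi_i)^2+\mathrm{negl}\lesssim1. \qquad∎$$

### B.3 Proof of Lemma 10

Fix a unit vector $\psi$ and put $X_h(s)=\langle\psi,Y_h(s)\rangle$. For $2m<h\le4m$, let
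$$e_h=\mathbb E\big(X_h(S_h)-X_{h-1}(S_{h-1})\big)^2,$$
and let $e_h(v)$ be the same expectation given $v_h=v$. Then $\mathbb E_ve_h(v)=e_h$ and $\sum_he_h\le1/m$.

Fix $v$, and write $t=t(v)$ and $r=k+t$. By (2),
$$\langle\psi,L_{v,t}\psi\rangle\le2\,\mathbb E\big(X_k(S_k)-X_r(S_r)\big)^2+2\,\mathbb E\big(X_r(S_r)-X_r(S^v_t)\big)^2. \tag{4}$$
Here unmodified positions send the same messages in $S_r$ and $S^v_t$. As in Section B.2, the first expectation is at most $t/m^2$.

For the second, fix $k$ and let $\mathcal M$ be the set of modified positions in $(k,r]$. Pass from $S_r$ to $S^v_t$ by switching these positions in order. Let $\Delta_h$ be the change in $X_r$ at position $h$, with $\Delta_h=0$ for $h\notin\mathcal M$. Then $(\sum_h\Delta_h)^2\le|\mathcal M|\sum_h\Delta_h^2$.

**One Switch.** Let $R_h$ and $R_h'$ be the messages of position $h$ before and after its switch. Let $S'$ be the current messages of the other $r-1\ge2m$ positions, and let $S^-$ be their default messages. Given $\omega$, both are independent of the input and messages of position $h$.

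By (P), the law of $(\omega,S')$ is comparable to the unconditional law of $(\omega,S^-)$. This remains true if we condition the former on $h'\in\mathcal M$ for one $h'\ne h$. With or without that conditioning, therefore,
$$\mathbb E\Delta_h^2\lesssim\mathbb E\Big[\mathbf 1_{h\in\mathcal M}\big(X_r(S^-+R_h)-X_r(S^-+R'_h)\big)^2\Big]+\mathrm{negl}.$$

Insert $X^-=\mathbb E[\langle\psi,Z\rangle\mid\omega,S^-]$ between the two terms. Exchanging positions $h$ and $r$ shows that $\mathbb E(X_r(S^-+R_h)-X^-)^2=e_r$.

On the event $h\in\mathcal M$, the new list is that of the input $(v,w_h,1,\beta_h)$. Each such input arises with no greater probability than it has under the default law given $v_h=v$. So the term with $R'_h$ contributes at most $e_r(v)$. Hence $\mathbb E\Delta_h^2\lesssim e_r+e_r(v)+\mathrm{negl}$.

**Putting It Together.** Expanding $|\mathcal M|$ as a sum of indicators gives
$$\mathbb E\big[|\mathcal M|\Delta_h^2\big]\lesssim(1+tq_v)(e_r+e_r(v))+\mathrm{negl}.$$
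Sum over the $t$ positions, average over $k$, and use $tq_v\le T$. By (4),
$$q_v\langle\psi,L_{v,t}\psi\rangle\lesssim\frac T{m^2}+\frac{T^2}m\sum_h\big(e_h+e_h(v)\big).$$
Averaging over $v$ gives $O(T^2/m^2)$. ∎

### B.4 Proof of Proposition 7

For $p\in V\times W$, let $y_p=\mathbb E[Y(p)Y]\in\mathcal H$. Then $\|J\|_{\rm HS}^2=\mathbb E_p\|y_p\|^2$ and $\|y_p\|\le n^{O(1)}$. Fix $\zeta>0$ and take $B=\{p:\|y_p\|^2\ge\zeta\}$. We prove
$$\zeta\Pr_p[p\in B]\lesssim m^{-3/2}\log^2n. \tag{5}$$
Summing (5) over the $O(\log n)$ dyadic values of $\zeta$ between $n^{-2}$ and $n^{O(1)}$ then proves the proposition.

**Decomposing by Erasure Time.** Let $R=\lceil\log_2(m+1)\rceil$ and $t_r=\min\{m,\lceil(2^r-1)/q_v\rceil\}$. Then $t_0=0$, $t_R=m$, and $q_vt_r\le2^r$. For $0\le r<R$ and $p=(v,w)\in B$, put
$$D_{v,r}=Y^v_{t_r}-Y^v_{t_{r+1}},\qquad G_{v,r}=\Sigma(D_{v,r}),\qquad z_{p,r}^2=\mathbb E\,D_{v,r}(p)^2 .$$
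Orthogonality of increments gives $G_{v,r}\preceq L_{v,t_{r+1}}$ and
$$y_p=\sum_{r<R}\mathbb E[D_{v,r}(p)D_{v,r}]+\mathbb E[Y^v_m(p)Y^v_m]. \tag{6}$$
If $t_r=m$, then $D_{v,r}=0$. Otherwise $q_vt_r\ge2^r-1$. Since $z^2_{p,r}\le\mathbb E\,Y^v_{t_r}(p)^2$, Lemma 8 gives
$$\mathbb E_{w\in B_v}\,z_{p,r}^2\lesssim2^{-r}. \tag{7}$$

By Cauchy–Schwarz, the inner product of the $r$-th term of (6) with any $\psi$ is at most $z_{p,r}\|G_{v,r}^{1/2}\psi\|$. So that term equals $G_{v,r}^{1/2}\xi_{p,r}$ for some $\xi_{p,r}$ with $\|\xi_{p,r}\|\le z_{p,r}$.

Let $G^+_{v,r}$ be the part of $G_{v,r}$ with eigenvalues above $2Ct_{r+1}/m^2$, where $C$ is the constant of Lemma 9. Taking traces in Lemma 9 over this eigenspace gives $\operatorname{tr}G^+_{v,r}\le\frac12\operatorname{tr}G^+_{v,r}+\operatorname{tr}K_v$. Together with Lemma 10,
$$\operatorname{tr}G^+_{v,r}\lesssim\frac1m,\qquad \mathbb E_v[q_vG^+_{v,r}]\preceq\frac{C4^r}{m^2}I. \tag{8}$$

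Define $a_{p,r}=(G^+_{v,r})^{1/2}\xi_{p,r}$, $a_p=\sum_ra_{p,r}$, and $a_p^*=y_p-a_p$. The part of the $r$-th term left in $a^*_p$ has squared norm $\lesssim z_{p,r}^2t_{r+1}/m^2$. The last term of (6) has squared norm at most $\mathbb E[Y^v_m(p)^2]/m$. By (7) and Lemma 8, each of these $R+1$ squared norms, multiplied by $\mathbf 1_B$, has average $O(m^{-2})$ over $p$. Hence
$$\mathbb E_p\big[\mathbf 1_B\|a^*_p\|^2\big]\lesssim R^2/m^2. \tag{9}$$

Exchanging $V$ and $W$ gives a second decomposition $y_p=b_p+b_p^*$ with $b_p=\sum_sb_{p,s}$. Its operators $G^+_{w,s}$ and numbers $z'_{p,s}$ satisfy the analogues of (7)–(9).

**Overlap of the Two Decompositions.** We have
$$|\langle a_{p,r},b_{p,s}\rangle|\le z_{p,r}\,z'_{p,s}\,\operatorname{tr}(G^+_{v,r}G^+_{w,s})^{1/2}.$$
For uniform $p$, the nodes $v$ and $w$ are independent, and $\mathbb E_p[\mathbf 1_B/q_v]\le1$. By Cauchy–Schwarz and (8),
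$$\mathbb E_p\big[\mathbf 1_B\operatorname{tr}(G^+_{v,r}G^+_{w,s})^{1/2}\big]\le\operatorname{tr}\big(\mathbb E_v[q_vG^+_{v,r}]\;\mathbb E_w[G^+_{w,s}]\big)^{1/2}\lesssim2^rm^{-3/2}.$$
By symmetry, we may replace $2^r$ by $2^{\min(r,s)}$.

By (7) and Markov's inequality, $\sum_r2^r\big(z_{p,r}^2+(z'_{p,r})^2\big)\lesssim R$ on a set $B'$ that contains at least half of $B$. On $B'$ we thus have $z_{p,r}z'_{p,s}\lesssim R\,2^{-(r+s)/2}$, and so
$$\mathbb E_p\big[\mathbf 1_{B'}|\langle a_p,b_p\rangle|\big]\lesssim R\,m^{-3/2}\sum_{r,s}2^{-|r-s|/2}\lesssim R^2m^{-3/2}. \tag{10}$$

Finally, expanding $\|y_p-a_p^*-b_p^*\|^2\ge0$ gives
$$\|y_p\|^2\le2\langle a_p,b_p\rangle+\|a_p^*\|^2+\|b_p^*\|^2.$$
Multiply by $\mathbf 1_{B'}$ and average over $p$. Then (9) and (10) give (5). ∎

### B.5 Proof of Theorem 6

Let the MSE be $\Delta^2$. Clipping $\hat f$ to $[0,n^4]$ does not increase it.

**Hard Distributions.** We use one kind of gadget for each count.

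- A *4-cycle gadget* has two users of $U$ and a uniform pair $(v,w)$. Their inputs are $(v,w,\alpha,\beta)$ and $(v,w,\alpha',\beta')$.
- A *triangle gadget* has a user of $U$, a user $v\in V$, and a uniform $w\in W$. The first user has input $(v,w,\alpha,\beta)$, and $v$ lists $w$ if $\alpha'=1$.

A gadget is *even* or *odd* if its bits are uniform subject to that parity. For $0\le j\le m$, the distribution $\mathcal D_j$ has $m$ gadgets on distinct, uniformly random users. The first $j$ are even and the rest are odd.

The remaining users of $U$ have default inputs. For triangles, each remaining $v\in V$ draws a uniform $w_v\in W$ and a uniform bit $\alpha'_v$, and lists $w_v$ if $\alpha'_v=1$. All other lists are empty.

The count $f$ is multilinear in the bits. The only monomial containing all the bits of a gadget is the gadget's own subgraph. So $\mathbb E_{\mathcal D_{j+1}}f-\mathbb E_{\mathcal D_j}f$ equals $1/16$ for 4-cycles and $-1/24$ for triangles, for every $j$.

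Lists have size at most 2, and a binomial tail bound shows that the graph is $(\log n)$-bounded except with probability $n^{-\omega(1)}$. Therefore
$$|\mathbb E_{\mathcal D_m}\hat f-\mathbb E_{\mathcal D_0}\hat f|\ge m/24-2\Delta-o(1). \tag{11}$$

**One Step.** Fix $j$. Condition on $\rho$ and on all gadgets except number $j+1$, and call the users outside these gadgets *free*. Let $\mathcal D$ be the law in which all free users behave as non-gadget users.

Let $f_0$ be the contribution to $f$ of the subgraphs that lie within a single conditioned gadget. Under $\mathcal D$, averaged over the conditioning, $\mathbb E(f-f_0)^2=O(1)$:

- For 4-cycles, $f-f_0$ is at most a constant times the number of coincidences among $O(m)$ independent uniform pairs. These events are pairwise independent, and each has probability $1/(4m^2)$.
- For triangles, given the lists of $V$, each free user of $U$ independently closes a triangle with probability at most $1/(2m)$.

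The degree bound also holds under $\mathcal D$, so $\mathbb E_{\mathcal D}(\hat f-f_0)^2\lesssim\Delta^2+1$.

For 4-cycles, choose two disjoint panels of free users at random and condition on them as sets. We may select the users of gadget $j+1$ by taking a uniform position in $(m,2m]$ from each panel's random order. Relative to two default inputs, an even or odd gadget has density
$$4m^2\,\mathbf 1[\text{the pairs agree}]\,\big(1\pm(-1)^{\alpha+\beta+\alpha'+\beta'}\big).$$
Averaging over the positions shows that $\mathcal D_{j+1}-\mathcal D_j$ has density $2\langle Z,Z'\rangle$ relative to $\mathcal D$, where $Z,Z'$ belong to the two panels. Let $Y'$ and $J'$ belong to the second panel.

For triangles, use one panel, and let $V'$ be the set of $m+1$ free users of $V$. The same computation gives the density $2\langle Z,Z'\rangle$, now with
$$\langle\psi,Z'\rangle=\frac1{|V'|}\sum_{v\in V'}(-1)^{\alpha'_v}\psi(v,w_v),\qquad\Sigma(Z')\preceq\frac2mI .$$
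Let $Y'$ be the conditional expectation of $Z'$ given the messages of $V'\cup W$, and let $J'=\Sigma(Y')$.

By Bayes' rule, $|Y'(v,w)|$ is at most the sum of the two likelihood ratios of these messages given $(w_v,\alpha_v')=(w,0)$ and $(w,1)$. Since $|V'\cup W|\ge\gamma n$, the argument for (P) applies to this set. For all but a negligible fraction of $\rho$, each ratio thus has second moment $O(1)$. Hence $\operatorname{tr}J'\lesssim1$ and $\|J'\|^2_{\rm HS}\lesssim1/m$.

In both cases, the two sets of users are independent of each other and of the remaining users under $\mathcal D$. Moreover, $\langle Z,Z'\rangle$ has mean zero. Given the conditioning, therefore,
$$\mathbb E_{\mathcal D_{j+1}}\hat f-\mathbb E_{\mathcal D_j}\hat f=2\,\mathbb E_{\mathcal D}\big[(\hat f-f_0)\langle Y,Y'\rangle\big],$$
$$\mathbb E_{\mathcal D}\langle Y,Y'\rangle^2=\operatorname{tr}(JJ')\le\|J\|_{\rm HS}\|J'\|_{\rm HS}.$$
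Both norms are always $O(1)$, so atypical coins contribute negligibly. Remove the conditioning and apply Cauchy–Schwarz and Proposition 7. This gives
$$|\mathbb E_{\mathcal D_{j+1}}\hat f-\mathbb E_{\mathcal D_j}\hat f|\lesssim\kappa(\Delta+1),$$
where $\kappa^2=n^{-3/2}\log^3n$ for 4-cycles and $\kappa^2=n^{-5/4}\log^{3/2}n$ for triangles.

**Putting It Together.** Summing over $j$ and using (11) gives $m\lesssim(\Delta+1)(1+m\kappa)$. Since $m\kappa\to\infty$ and $\kappa\to0$, we conclude that $\Delta^2\gtrsim\kappa^{-2}$. ∎
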